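# Fundamental Limits of Multi-Bit Watermarking When the Process Is Known Only Through Data

Claude

*Autonomous unpublished manuscript*

## Abstract

We study multi-bit watermarking of a stochastic process whose law is unknown. The embedder holds a corpus of $n$ symbols of the process. It must produce $T$ symbols that carry a message and are close in distribution to the true process. Suppose that the past beyond the last $k$ symbols has influence $O(|\mathcal X|^{-sk})$. For $n\ge 2T$ and total variation distortion, we prove that the minimax payload is, up to logarithmic factors,
$$T\cdot\min\Big\{1,\ (n^{2s}/T)^{1/(2+2s)}\Big\}.$$
This formula joins the square-root law of steganography to the entropy-rate law for known processes. For $s\le1/2$, the full entropy rate becomes achievable at $n\approx T^{1/(2s)}$, a factor $T$ below what learning the process requires. Below that threshold, every undetectable generator must splice together excerpts of its corpus. Under Wasserstein distortion the answer changes: one post-processing scheme, with no model and no extra data, achieves a given rate on every stationary ergodic process of larger entropy rate.

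## 1 Introduction

A distributional watermark hides a message in the sampling of a stochastic process. He et al. [1] describe its performance by the false-alarm probability, the detection error, the distortion and the information rate. For a stationary ergodic process, they identify the entropy rate as the largest distortion-free rate. Their encoder is given the law of the process, and they contrast it with post-processing encoders, which see only a realization.

For text, biological sequences and synthetic data, the law that one wants to imitate is not given. Only data are available. A watermark that preserves a fitted model can still be far from the process that produced those data.

Steganography has two standard answers for the payload. It is linear in the length $T$ when the source is known [5] or has known finite memory [8]. It is of order $\sqrt T$ when the embedder makes independent changes that fail to preserve the source [6]. Neither answer says what the best embedder can do with a given amount of data. We therefore ask: *how much information can be hidden in a process that is known only through $n$ of its symbols?*

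We add the corpus size to the framework of [1]. Our contributions are as follows.

- We determine the minimax payload under total variation distortion, up to logarithmic factors, as a function of length, corpus size and memory (Theorem 1).
- We show that an undetectable generator with too little data must copy (Theorem 2). For power-law memory, this gives a square-root bound for every embedder with a corpus of polynomial size (Corollary 3).
- We locate the corpus size at which the entropy rate becomes achievable, and separate it from the sample complexity of learning (Theorem 4 and Proposition 5).
- We show that under Wasserstein distortion, post-processing attains the entropy rate of every stationary ergodic process (Theorem 6).

Appendix A reviews earlier work and credits the techniques that we borrow.

## 2 Problem Formulation

### 2.1 Notation

The alphabet $\mathcal X$ has $q\ge2$ letters, and logarithms are natural. For a stationary process $Q$, we write $Q(w)$ for the probability of a word $w$, and $Q(w|v)=Q(vw)/Q(v)$. The law of $T$ consecutive letters is $Q_T$, and the entropy rate is $H(Q)$.

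Total variation and relative entropy are denoted by $\mathsf{TV}$ and $\mathsf{KL}$. The Wasserstein distance $\bar d_T$ between two laws on $\mathcal X^T$ is the least expected fraction of differing letters over all couplings. Constants $c,C>0$ depend only on the fixed parameters and may change from line to line. Limits are taken as $T\to\infty$.

### 2.2 Watermark Embedding from a Corpus

**Definition 1 (Data-Driven Scheme).** An $(m,T,n)$ scheme consists of a random key $\zeta$, a randomized encoder $f$ and a decoder $\gamma$, none of which depends on $Q$. The encoder receives a message $j\in[m]$ and a corpus $D=D^n\sim Q_n$, and outputs $Y=f(j,D,\zeta)\in\mathcal X^T$. The message, corpus and key are independent.

When $n=T$ we call the scheme *post-processing*. Its output need not be close to its input letter by letter.

Following [1], we require *strong secrecy*: neither the law of $Y$ nor that of $\zeta$ depends on $j$. The *distortion* is $\mathsf{TV}(P_Y,Q_T)$ unless stated otherwise. Here $P_Y$ averages over the corpus and the key. Thus the observer knows $Q$ and the scheme, but sees neither $D$ nor $\zeta$.

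### 2.3 Detection and Message Decoding

The decoder outputs $\gamma(y,\zeta)\in\{0,1,\dots,m\}$, where $0$ means unwatermarked. The worst-case false-alarm constraint is
$$\mathbb P(\gamma(y,\zeta)\neq0)\le\alpha\qquad\text{for every }y\in\mathcal X^T .$$
The *detection error* is $\max_j\mathbb P(\gamma(f(j,D,\zeta),\zeta)\ne j)$. We fix $\alpha\in(0,1)$. All schemes that we construct satisfy this constraint and strong secrecy.

### 2.4 Generative Distributions

**Definition 2 (Memory Exponent).** Fix $s,C_0>0$ and put $p_0=e^{-C_0}/q$. The class $\mathcal Q_s$ consists of the stationary processes such that, for all letters $a$ and all possibly empty words $u,v$,
$$Q(a|v)\ge p_0,\qquad |\log Q(a|uv)-\log Q(a|v)|\le C_0\,q^{-s|v|}. \tag{1}$$

This is the usual Hölder condition for chains of infinite order. Markov chains and hidden Markov models with positive parameters satisfy it for suitable $s$ and $C_0$.

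Fix $\beta,d>0$ with $\beta+d<1$. Let $m^*(T,n)$ be the largest $m$ for which one scheme has detection error at most $\beta$ and distortion at most $d$ on every $Q\in\mathcal Q_s$.

## 3 Fundamental Trade-Offs among Payload, Length and Corpus Size

Define
$$\Psi=\Psi(T,n)=T\cdot\min\Big\{1,\ (n^{2s}/T)^{1/(2+2s)}\Big\}.$$

**Theorem 1 (Optimal Payload).** *For every $s>0$ there is a constant $A$ such that, for all large $T$ and all $n\ge2T$,*
$$\Psi/\log^A T\ \le\ \log m^*(T,n)\ \le\ \Psi\log^A T .$$
*The upper bound holds for all $n\ge T$. It remains valid without the secrecy and false-alarm constraints, and with a decoder that is given $Q$ and $D$.*

As $s\to0$, the formula tends to $\sqrt T$. For fixed $s<1/2$, the payload grows as $n^{s/(1+s)}$ until it becomes linear at $n=T^{1/(2s)}$. In particular, post-processing has rate zero when $s<1/2$.

### 3.1 Converse for Theorem 1

The converse follows from a statement about all generators, whether or not they carry a message.

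**Theorem 2 (Undetectable Generators Must Copy).** *Let $T\le n\le T^{1/(2s)}$. Suppose a randomized map from $D$ to $Y$ has distortion at most $d$ on $\mathcal Q_s$. Then for some $Q\in\mathcal Q_s$, with probability at least $1-d-o(1)$, the output is a concatenation of $O(\Psi\log^5T)$ pieces, each a single letter or a substring of $D$.*

The same proof applies to slower decay of memory.

**Corollary 3 (Square-Root Bound for All Embedders).** *Replace $q^{-s|v|}$ in (1) by $(1+|v|)^{-\theta}$, where $\theta>0$. Then $\log m^*(T,n)=O(\sqrt T\log^{\theta+10}n)$ for all $n\ge T$.*

**Converse (Sketch).** We perturb the uniform process by small random biases, attached to contexts of many different lengths. The observer correlates the output with the biases of each length. Let $G_k$ be the number of matches between $k$-letter words of the output and of the corpus, minus the number of output positions. A true sample passes the tests, and a generator can pass them only if $G_{k+1}\approx G_k/q$.

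Iterating this relation makes both $G_k$ and $G_k-G_{k+1}$ small. The second quantity counts the copied excerpts. The first then forces these excerpts to cover almost the whole output. Appendix C has the proof.

### 3.2 Achievability for Theorem 1

The encoder copies from the corpus and occasionally jumps to another place with the same recent context. The message decides which jumps are taken. If jumps have density $\rho$ and occur at random times, their cost in relative entropy is proportional to $\rho^2$. Rare jumps can also use longer matching contexts, which makes each one cheaper. These two effects together produce the exponent in $\Psi$.

**Construction (preparing → querying → embedding → decoding).** Let $s\le1/2$ and $L=\log n$. The parameters are an intensity $\rho$, a tape length $\ell$, and $\eta=\rho L^6/n$.

**Step 1 (Preparing).** A *tape* is a string from which the output is copied. The initial tape is $D^T$. Cut the rest of the corpus into snippets of length $3\ell$, each preceded by a discarded gap of length $\ell$.

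Use half of the snippets to fit a Markov model $\hat Q$ of order $O(\log L)$. The *context* $v_t$ is the shortest suffix $v$ of $Y^t$ with $\hat Q(v)\le\eta$. This is the only use of $\hat Q$.

From the other half, take a Poisson number of snippets with mean $h=n/(32\ell)$. Give each an independent uniform height in $[0,h]$. These points form the *pool*.

**Step 2 (Querying).** Maintain a level $g(z)$ for each $z\in\mathcal X^{3\ell}$, initially zero. Let $w_v(z)$ count the occurrences of $v$ that start in the first $\ell$ positions of $z$. To *query* $v$, raise every $g(z)$ by $p\,w_v(z)$, where $p=\rho/(\ell\eta)$.

For each pool point that the level passes, choose one of its $w_v(z)$ occurrences uniformly, and return the next $\ell$ letters as a tape. List the returned tapes in random order.

**Step 3 (Embedding).** The message is carried by $B$ consecutive blocks of length $b$. The key consists of independent $\mathrm{Exp}(1)$ variables $\zeta_{j,i}(w)$, for $j\in[m]$, $i\in[B]$ and $w\in\mathcal X^b$.

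Suppose block $i$ has $K$ candidates, of which $N_w$ equal $w$. The *selection rule* finds the candidate word $w$ that minimizes $\zeta_{j,i}(w)/N_w$, and picks uniformly among the candidates equal to it. There are two modes.

- *Sparse mode.* The blocks lie at the end of the text, and earlier letters come from the initial tape. Query the context before each letter of each block. A query that returns a tape is an *opportunity*. At the first opportunity in a block, complete the block once with the current tape and once with the first returned tape. Apply the selection rule to these two candidates, and continue with the selected tape. At later opportunities in the block, switch tapes with probability $1/2$.
- *Dense mode.* Copy enough initial letters to define a context. At the start of each block, query the context and apply the selection rule to the first $K=q^b$ returned tapes, truncated to $b$ letters. Fill an incomplete last block from the current tape.

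If an instruction cannot be carried out, the encoder pads the output with a fixed letter.

**Step 4 (Decoding).** Fix $0<\pi<\tau<1$. Block $i$, with content $w$, is *$j$-marked* if $\zeta_{j,i}(w)\le-\log(1-\pi)$. Output the least $j$ with at least $\tau B$ $j$-marked blocks, or $0$ if there is none.

Appendix D shows that the sparse mode attains the lower bound in Theorem 1 for $s\le1/2$. For $s>1/2$, the lower bound follows from Theorem 4(b) below, because $H(Q)\ge-\log(1-p_0)$ on $\mathcal Q_s$.

## 4 Reaching the Entropy Rate of Stationary Ergodic Processes

Theorem 1 rules out a positive rate when $T\le n\le T^{1/(2s)}/\log^{A'}T$, for a large constant $A'$. Slightly above this threshold, the entire entropy rate is available.

**Theorem 4 (Entropy Rate under Total Variation).** *Fix $R,\epsilon>0$. Suppose that either*

*(a) $s\le1/2$ and $n\ge T^{1/(2s)}\log^AT$, for a large enough constant $A=A(s)$; or*

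*(b) $s>1/2$ and $n=T$.*

*Then there are schemes with $m=\lceil e^{RT}\rceil$ whose distortion tends to zero uniformly on $\mathcal Q_s$. Their detection error tends to zero uniformly on $\{Q\in\mathcal Q_s:H(Q)\ge R+\epsilon\}$.*

One might instead learn an accurate model and then apply a scheme for known processes. This needs much more data.

**Proposition 5 (Learning Is Harder).** *If $n=o(T^{1+1/(2s)})$, then every estimator $\hat P_D$ of the law on $\mathcal X^T$ satisfies $\sup_{Q\in\mathcal Q_s}\mathbb E\,\mathsf{TV}(\hat P_D,Q_T)\to1$.*

Taking $\hat P_D=P_{Y|D}$ shows that, in this range, it is necessary to keep the corpus from the observer.

The framework of [1] also allows Wasserstein distortion. For that choice, no assumption on memory is needed.

**Theorem 6 (Universal Post-Processing).** *Fix $R,d>0$. There is one sequence of post-processing schemes with $m=\lceil e^{RT}\rceil$ such that, for every stationary ergodic $Q$ with $H(Q)>R$, the detection error tends to zero and $\limsup_T\bar d_T(P_Y,Q_T)\le d$.*

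**Proof Sketch for Theorem 6.** The encoder permutes blocks of its input. An unrestricted permutation could destroy long-range structure. We therefore use Austin's concentration theorem [18] to split the empirical block distribution into a small number of concentrated cells, and permute only within cells. The cell labels use little of the entropy. Given the labels, concentration turns a small entropy gap into a small Wasserstein distance. Appendix E has the proof.

**Remark 1 (Scope).** The total variation converses are minimax, so the hard process may depend on $T$ and $n$. For $s\le1/2$ and $T\le n<2T$, we prove only the upper bound of Theorem 1. We do not optimize key length or decoding time, and the decoder receives the output unedited.

## 5 Numerical Illustration

The table evaluates the exponents of $T$ given by Theorems 1 and 4 and Proposition 5, ignoring logarithmic factors.

| $s$ | Payload, $n=2T$ | Payload, $n=T^2$ | Payload, $n=T^3$ | Corpus for the entropy rate | Corpus for learning (lower bound) |
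|---|---|---|---|---|---|
| 0.05 | 0.571 | 0.619 | 0.667 | 10 | 11 |
| 0.10 | 0.636 | 0.727 | 0.818 | 5 | 6 |
| 0.25 | 0.800 | 1 | 1 | 2 | 3 |
| 0.50 | 1 | 1 | 1 | 1 | 2 |

## A Related Works

**Known Processes.** The limits in [1, 2, 5] assume a known source law. Those in [3, 4] give the encoder exact token distributions. Black-box schemes [10, 11, 13] need no probabilities, but they draw fresh samples conditioned on a history of their choice. A fixed corpus does not provide such samples.

**Unknown Processes.** The closest positive result is due to Ryabko and Ryabko [8]. They attain the entropy rate of an unknown Markov source of known order by permuting within types. Theorem 4(b) is their idea with growing order. They also construct sources for which every perfectly secure scheme of positive rate has exponential description length [9].

Lysyanskaya and Meyerovich [12] study samplers that see a limited history. The square-root law of [6] assumes independent embedding changes, and Ker [7] treats an observer with imperfect knowledge of the source. We know of no earlier matching bounds on payload in terms of the embedder's corpus size. Sample amplification [14] shows, for independent samples, that generating can be easier than learning.

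**Techniques.** Generating text by jumping between matching contexts goes back to Shannon [15], and is related to the matched-block bootstrap [16]. Step 2 adapts the soft local times of Popov and Teixeira [17]. The selection rule is Aaronson's Gumbel rule applied to sampled candidates, as in [13]. The tests in the converse are related to the correlation tests used for tracing [20]. Theorem 6 relies on [18] and on Marton's coupling argument [19].

## B Regularity of the Class $\mathcal Q_s$

**Lemma 7.** *Let $\log\Lambda=C_0/(1-q^{-s})$. The following hold uniformly on $\mathcal Q_s$.*

*(i) $|\log Q(w|uv)-\log Q(w|v)|\le q^{-s|v|}\log\Lambda$ for all words $u,v,w$. In particular, $\Lambda^{-1}\le Q(w|u)/Q(w)\le\Lambda$.*

*(ii) Given any initial word, the sequence that follows a further gap of $g$ letters has law within $Ce^{-c\sqrt g}$ of $Q$ in total variation.*

*(iii) $-b^{-1}\log Q(X^b)\to H(Q)$ in $L^1$ as $b\to\infty$.*

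*(iv) Let $\mathcal V$ be a set of words of length at most $k$, and let $I$ be a set of positions with $|I|\sum_{v\in\mathcal V}Q(v)\le1$. The probability that more than $k(r+2)$ positions of $I$ start a word of $\mathcal V$ is at most $\Lambda^r/r!$. This also holds conditionally on one given word of length at most $k$ occurring at a given position.*

*Proof.* (i) Sum (1) over the letters of $w$.

(ii) Couple the conditioned sequence with a stationary one, in blocks of length $l=\lfloor\sqrt g\rfloor$. By (i), each block can be made to agree with probability at least $1/\Lambda$, whatever the two pasts are. After one block agrees, (i) allows the entire futures to agree with probability $1-Cq^{-sl}$. The gap contains at least $l$ blocks.

(iii) For $t>r$, replace $-\log Q(X_t|X^{t-1})$ by $-\log Q(X_t|X_{t-r}^{t-1})$. This changes each term by at most $C_0q^{-sr}$. The new terms are bounded, have mean within $C_0q^{-sr}$ of $H(Q)$, and have summable covariances by (ii). The $L^1$ error is therefore at most $2C_0q^{-sr}+O_r(b^{-1/2})$, and $r$ is arbitrary.

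(iv) Discard the fewer than $2k$ positions at distance less than $k$ from the start of the conditioning word. Among the remaining occurrences, some $r$ start at mutual distances at least $k$. By (i), prescribed words $v_1,\dots,v_r$ at such positions have probability at most $\Lambda^r\prod_iQ(v_i)$, with or without the conditioning. Sum over the words and over the at most $|I|^r/r!$ sets of positions. ∎

## C Proof of Converse (Theorems 1 and 2, Corollary 3)

Let $n\ge T$, $L=\log n$ and $k_0=\lceil\log_qn\rceil$. Take an integer $k_1\in[k_0,2k_0]$ and a number $0<\delta\le L^{-6}$.

For each word $u$ with $k_0\le|u|\le k_1$, draw an independent uniform letter $\xi(u)$. Put $\psi_u(a)=q\,\mathbb 1\{\xi(u)=a\}-1$. Then
$$\sum_a\psi_u(a)=0,\qquad \mathbb E\psi_u(a)=0,\qquad \mathbb E[\psi_u(a)\psi_u(a')]=q\,\mathbb 1\{a=a'\}-1. \tag{2}$$
Let $Q_\xi$ be the stationary Markov chain of order $k_1$ with transitions
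$$Q_\xi(a|x^{t-1})=\frac1q\Big(1+\delta\sum_{k=k_0}^{k_1}\psi_{x_{t-k}^{t-1}}(a)\Big).$$
Every $Q_\xi(a|v)$ is an average of transition probabilities, so it lies in $(1\pm qk_1\delta)/q$. Hence
$$|\log Q_\xi(a|uv)-\log Q_\xi(a|v)|\le4qk_1\delta\cdot\mathbb 1\{|v|<k_1\}. \tag{3}$$
Also, any $l\le3k_0$ prescribed consecutive letters have probability $(1+o(1))q^{-l}$, given any past.

**Proposition 8.** *Let $J=nTq^{-k_1}+\sqrt T/\delta$. Suppose a randomized map from $D$ to $Y$ has distortion at most $d$ on every $Q_\xi$. Then, with probability at least $1-d-o(1)$ over $(\xi,D,Y)$, the output is a concatenation of $O(L^3J)$ single letters and substrings of $D$.*

*Proof.* The claim is trivial if $T\le k_1$, so assume $T>k_1$. We may start the corpus chain from $k_1$ uniform letters. This changes all probabilities by $o(1)$.

**Step 1 (Regular sequences).** Put $r=\lceil L\rceil$ and $W=k_0r=O(L^2)$. Call a sequence *regular* if no word of length $k_0$ occurs more than $W$ times in it, and no word of length $3k_0$ occurs twice.

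A sample of length at most $n$ violates the first condition only if some word has $r$ disjoint occurrences. This has probability at most $q^{k_0}\binom nr(2q^{-k_0})^r=o(1)$. In a repeated word, each letter of the later copy is prescribed by earlier letters. So the second condition fails with probability at most $2n^2q^{-3k_0}=o(1)$.

**Step 2 (The tests).** For $k_0\le k\le k_1$, define
$$Z_k(y)=\sum_{t=k_1+1}^T\frac{\psi_{y_{t-k}^{t-1}}(y_t)}{q\,Q_\xi(y_t|y^{t-1})}.$$
Under $Q_\xi$, the summands are martingale differences bounded by $2q$. By Chebyshev's inequality and a union bound, a true sample is regular and has $\max_k|Z_k|\le L\sqrt T$ with probability $1-o(1)$. Hence $Y$ has these properties with probability at least $1-d-o(1)$.

Given $D$, the output is independent of $\xi$. The posterior of $\xi$ given $(D,Y)$ is therefore proportional to
$$\prod_{i=k_1+1}^n q\,Q_\xi(D_i|D^{i-1}). \tag{4}$$
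Group the variables $\xi(u)$ by the last $k_0$ letters of $u$. Each factor of (4) involves one group, so the groups are independent under the posterior. Each summand of $Z_k$ also involves one group. If $Y$ is regular, at most $W$ summands share a group, and the posterior variance of $Z_k(Y)$ is at most $4q^2WT$.

Let $\bar Z_k=\mathbb E[Z_k(Y)\mid D,Y]$. Apply Chebyshev's inequality again, with threshold $L^2\sqrt T$. With probability at least $1-d-o(1)$, both $D$ and $Y$ are regular and
$$|\bar Z_k|\le2L^2\sqrt T\qquad(k_0\le k\le k_1). \tag{5}$$
Fix such a pair $(D,y)$. The rest of the argument is deterministic.

**Step 3 (Matches).** A pair $(t,i)$ is a *$k$-match* if $y_{t-k+1}^t=D_{i-k+1}^i$. Let $t$ range over $(k_1,T]$ and $i$ over $(k_1,n]$. Define
$$N_k(t)=\#\{i:(t,i)\text{ is a $k$-match}\},\qquad N_k'(t)=\#\{i:(t-1,i-1)\text{ is a $k$-match}\},$$
and $G_k=\sum_t(N_k(t)-1)$. We use $N_k$ and $G_k$ for $k_0\le k\le k_1+1$. In the statements below, $k_0\le k\le k_1$.

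By regularity, each position of either sequence belongs to at most $W$ matches. Shifting both indices affects only boundary positions. Thus $\sum_tN'_k(t)=\sum_tN_k(t)+O(W)$, and $N_k'(t)=N_k(t-1)$ for all but $O(W)$ values of $t$.

The $k$-matches split into maximal *runs* $(t,i),(t+1,i+1),\dots$. The first match of a run either lies on the boundary or is not a $(k+1)$-match. So the number of runs satisfies
$$S_k\le G_k-G_{k+1}+2W. \tag{6}$$
Call a match *young* if it is among the first $3k_0$ of its run. At any other match, the two sequences agree on the last $3k_0\ge k_1+1$ letters. Since $D$ is regular, each $t$ has at most one match that is not young. Hence $\sum_t(N_k(t)-1)_+\le3k_0S_k$. The number of unmatched positions is therefore
$$U_k=\sum_t(N_k(t)-1)_+-G_k\le3k_0S_k+|G_k|. \tag{7}$$

Call $t$ *clean* at level $k$ if $N'_k(t)=N_{k_1+1}(t)=1$. This holds whenever $t-1$ and $t$ are both matched, neither has a young match, and $N_k'(t)=N_k(t-1)$. By (6) and (7), the number of positions that are not clean is
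$$V_k\le CL\,(|G_k|+|G_{k+1}|+W). \tag{8}$$

**Step 4 (Posterior means).** Fix $t$ and $k$, and write $u=y_{t-k}^{t-1}$ and $a=y_t$. Condition on all coordinates of $\xi$ except $\xi(u)$. The $t$-th summand of $Z_k$ is then $\psi_u(a)/(A_0+\delta\psi_u(a))$.

Exactly $N_k'(t)\le W$ factors of (4) involve $\xi(u)$. They have the form $A_i+\delta\psi_u(D_i)$, and $N_{k+1}(t)$ of them have $D_i=a$. The numbers $A_0$ and $A_i$ are $1+O(L\delta)$ and do not depend on $\xi(u)$. With $\mathbb E_0$ denoting the uniform average over $\xi(u)$, the conditional mean of the summand is
$$\frac{A_0^{-1}\,\mathbb E_0\big[\psi_u(a)\,(1+\delta\psi_u(a)/A_0)^{-1}\prod_i(1+\delta\psi_u(D_i)/A_i)\big]}{\mathbb E_0\big[\prod_i(1+\delta\psi_u(D_i)/A_i)\big]}.$$
Expand to first order and use (2). The constant term of the numerator vanishes, and the denominator is $1+O(W^2\delta^2)$. The ratio equals
$$\delta\,\big[qN_{k+1}(t)-N_k'(t)-(q-1)\big]+O(W^2\delta^2). \tag{9}$$
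If $t$ is clean, (9) holds with no error term. Indeed, the single factor of (4) is then exactly $qQ_\xi(y_t|y^{t-1})$. It cancels the denominator of the summand, so the mean is zero. The bracket is also zero.

Average over the other coordinates and sum over $t$ to obtain
$$\bar Z_k/\delta=qG_{k+1}-G_k+O(W)+O(W^2\delta V_k).$$

**Step 5 (Recursion).** We have $W^2\delta L=O(1/L)$. So (5) and (8) give
$$|G_{k+1}|\le q^{-1}(1+C/L)\,|G_k|+CL^2\sqrt T/\delta .$$
There are $O(L)$ levels, $|G_{k_0}|\le WT$, and $q^{k_0}\le qn$. It follows that $|G_{k_1}|+|G_{k_1+1}|=O(L^2J)$.

By (6) and (7), $S_{k_1}+U_{k_1}=O(L^3J)$. Along each run, $y$ is a substring of $D$. Cut $y$ at the ends of all runs, and treat the unmatched positions and the first $k_1$ positions as single letters. ∎

**Proof of Theorem 2.** Take
$$k_1=\Big\lceil\frac{\log_q(n\sqrt T)}{1+s}\Big\rceil,\qquad\delta=q^{-sk_1}/L^2 .$$
The assumption $T\le n\le T^{1/(2s)}$ gives $k_0\le k_1\le2k_0$ and $L=O(\log T)$. For large $T$, we have $\delta\le L^{-6}$, and (3) gives $Q_\xi\in\mathcal Q_s$. Finally,
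$$J=O\big(L^2\sqrt T\,(n\sqrt T)^{s/(1+s)}\big)=O(L^2\Psi).$$
Apply Proposition 8, and fix a value of $\xi$ that does at least as well as the average. ∎

**Upper bound in Theorem 1.** Choose the message uniformly and apply Proposition 8. Each piece has at most $n^2+q$ possible values. So, with probability at least $1-d-o(1)$, the output lies in a set $\mathcal Y(D)$ of size at most $e^{CL^4J}$.

For fixed $(\xi,D,\zeta)$, the decoder maps $\mathcal Y(D)$ to at most that many messages. The message is independent of this triple. Therefore
$$1-\beta\le d+o(1)+e^{CL^4J}/m,$$
and $\log m=O(L^4J)$. With the parameters of Theorem 2, this is $O(\Psi\log^6T)$. If $n>T^{1/(2s)}$, then $\Psi=T$, and the bound $1-\beta\le q^T/m$ suffices. ∎

**Proof of Corollary 3.** Take $k_1=2k_0$ and $\delta=L^{-\theta-6}$. By (3), each $Q_\xi$ lies in the power-law class. Here $J\le1+\sqrt TL^{\theta+6}$, and again $\log m=O(L^4J)$. ∎

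## D Proof of Achievability (Theorems 1 and 4(a))

Let $s\le1/2$ and $n\ge2T$. By discarding data, assume $n\le\lceil T^{1/(2s)}\log^AT\rceil$. Then $L=\Theta(\log T)$. We use the following parameters, where $T'$ bounds the number of queries.

| Mode | $\rho$ | $\ell$ | $T'$ |
|---|---|---|---|
| Sparse | $\Psi/(TL^4)$ | $\lceil L^4/\rho\rceil$ | $\lfloor T/(2L^{10})\rfloor$ |
| Dense | $L^2$ | $\lceil L^4\rceil$ | $T$ |

The dense mode is used under the hypothesis of Theorem 4(a), with $A>12$. In both modes,
$$L^4\le\ell\le n^{3/4},\qquad 2\ell T'\eta\le1. \tag{10}$$
All estimates below are uniform on $\mathcal Q_s$.

### D.1 Snippets and Contexts

By Lemma 7(ii), at a cost of $Cne^{-cL^2}=o(1)$ in total variation, we may treat the snippets as independent samples from $Q_{3\ell}$, independent of the initial tape. There are at least $\lfloor n/(8\ell)\rfloor$ snippets, so the pool can be filled with probability $1-o(1)$.

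Fix $k=O(L)$ with $(1-p_0)^k\le\eta/2$. Choose the order $r=O(\log L)$ of $\hat Q$ so that $q^{-sr}\le L^{-2}$. Every word of length at most $r+1$ has probability at least $L^{-C}$. Estimate these probabilities from the prefixes of the $n^{\Omega(1)}$ training snippets. With probability $1-o(1)$, all relative errors are at most $L^{-2}$.

On this event, (1) gives $1/2\le\hat Q(v)/Q(v)\le2$ for all $|v|\le k$. Condition on such a $\hat Q$. For $t\ge k$, the minimality of $v_t$ and Lemma 7(i) give
$$|v_t|\le k,\qquad c\eta\le Q(v_t)\le2\eta. \tag{11}$$

### D.2 The Cost of Random Jumps

A *reset process* generates $Y$ as follows. After $Y_t$ is written, with $t\ge k$, a reset occurs with probability $\rho_t(Y^t)\le\bar\rho$. Before the first reset, the next letter has law $Q(\cdot|Y^t)$. If the last reset was at time $i$, it has law $Q(\cdot|v_iY_{i+1}^t)$.

**Lemma 9.** *The law $P$ of a reset process satisfies $\mathsf{KL}(Q_T\|P)\le CTL\,\bar\rho^{\,2}\eta^{2s}$.*

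*Proof.* Fix $y^t$ and all reset indicators except the one at time $i$. Turning that indicator on changes the conditioning of a single word, namely the letters from time $i+1$ to the next reset or to time $t$. By Lemma 7(i), the probability of that word changes by a factor of at most $\Lambda^2$. The other reset probabilities depend only on $y^t$. Hence
$$P(\text{reset at }i\mid y^t)\le\frac{\Lambda^2\rho_i}{1-\rho_i+\Lambda^2\rho_i}\le\Lambda^2\bar\rho .$$
Averaging over the time of the last reset and using (1),
$$|P(a|y^t)-Q(a|y^t)|\le C\bar\rho\sum_{i=k}^tq^{-s|v_i|}\,q^{-s(t-i)}.$$
Also $P(a|y^t)\ge p_0$. Use the chain rule, bound each term by the chi-square divergence, and apply Cauchy–Schwarz to the geometric sum. This gives
$$\mathsf{KL}(Q_T\|P)\le C\bar\rho^{\,2}\sum_{i=k}^T\mathbb E_Q\,q^{-2s|v_i|}.$$
By (11) and stationarity, $Q(|v_i|=l)\le\min\{1,2\eta q^l\}\le(2\eta q^l)^{2s}$, since $2s\le1$. Summing over $l\le k$ bounds each expectation by $CL\eta^{2s}$. ∎

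### D.3 Simulating the Jumps from the Corpus

The pool is the part below height $h$ of a Poisson process on $\mathcal X^{3\ell}\times(0,\infty)$ with intensity $Q_{3\ell}\otimes\mathrm{Leb}$. Define an *ideal run* that uses this whole Poisson process. The ideal run also extends tapes by true continuations, and supplies true conditional samples if a dense query returns fewer than $K$ tapes.

Each query sweeps a region that is determined by the past and is disjoint from all earlier regions. By stationarity, $\sum_zQ(z)w_v(z)=\ell Q(v)$. So, given the past, a query of $v$ returns a Poisson number of tapes with mean
$$\rho\,Q(v)/\eta\in[c\rho,2\rho].$$
Given its chosen position, each returned snippet has law $Q$ conditioned on $v$ at that position. The tapes are therefore independent with law $Q(\cdot|v)$.

Given the candidates, the selection rule picks the word $w$ with probability $N_w/K$. Thus the selected index is uniform. Each table $\zeta_{j,i}$ is consulted at most once, so replacing the rule by a private uniform choice does not change the law of the run.

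The ideal run is consequently a reset process. In the sparse mode, $\rho_t=\frac12(1-e^{-\rho Q(v_t)/\eta})\in[c\rho,\rho]$ at the query times. Lemma 9 bounds the divergence by
$$CTL\rho^{2+2s}(L^6/n)^{2s}\le CL^{4s-7}=o(1).$$
In the dense mode, $\bar\rho=1$. The bound is $CTL(L^8/n)^{2s}$, which is $o(1)$ once $2sA>1+16s$. By Pinsker's inequality, the ideal run has distortion $o(1)$.

**Lemma 10.** *The actual and ideal runs coincide with probability $1-o(1)$.*

*Proof.* A sparse run, whose block length will be $b\le1/\rho$, exhausts a tape only if $\ell/2$ consecutive queries pass without a reset. This has probability at most $T(1-c\rho)^{\ell/2}=o(1)$. In the dense mode, $K$ is constant, so some query returns fewer than $K$ tapes with probability at most $Te^{-cL^2}$.

It remains to show that no swept point lies above height $h$. We use Lemma 7(iv) twice, with $r=\lceil L\rceil$, so that its bound is $n^{-\omega(1)}$.

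First, the queries occur at no more than $T'$ fixed times. Under $Q$, a fixed word satisfying (11) ends at more than $CL^2$ of these times with probability $n^{-\omega(1)}$, by (10). There are $n^{O(1)}$ such words, and the ideal output is $o(1)$-close to $Q_T$. So, with probability $1-o(1)$, no word is queried more than $CL^2$ times.

Second, consider one query, and let $\mathcal V$ be the set of words queried up to and including it. By (10) and (11), $\ell\sum_{v\in\mathcal V}Q(v)\le1$. A returned snippet therefore has more than $CL^2$ starts of words of $\mathcal V$ among its first $\ell$ positions with conditional probability $n^{-\omega(1)}$. The expected total number of returned snippets is at most $2\rho T'$. So, with probability $1-o(1)$, this never happens.

At most $k$ words of $\mathcal V$ start at any one position. On the two events above, every returned point has height at most $p\cdot CL^2\cdot k\cdot CL^2=O(pL^5)$. Since $h=pL^6/32$, the point lies in the pool. ∎

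The actual run thus has distortion $o(1)$.

### D.4 Achievable Errors

The encoder uses only the tables of the transmitted message, and the tables of different messages are independent and identically distributed. This gives strong secrecy.

For a fixed text, the number of $j$-marked blocks is $\mathrm{Bin}(B,\pi)$. The same is true for a watermarked text and any $j$ other than the transmitted message. Both the false-alarm probability and the probability that a wrong message passes are at most
$$m\,e^{-B\,\mathrm{kl}(\tau\|\pi)}, \tag{12}$$
where $\mathrm{kl}$ is the binary relative entropy.

For the transmitted message, it suffices to study the ideal run. The minimum in the selection rule is exponential with rate $K$ and independent of the minimizer. Given the candidates and the selected word $w$,
$$\mathbb P(w\text{ is not marked})=(1-\pi)^{K/N_w}. \tag{13}$$

**Sparse mode (Theorem 1).** Take $\pi=1/2$, $b=\lfloor c_1/\rho\rfloor$ and $B=\lfloor T'/b\rfloor$, where $c_1$ is a small constant. Condition on everything before a block.

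If the block has no opportunity, it is marked with probability $1/2$. An opportunity occurs with probability at least $c\,c_1$. At the first one, the two candidates differ with probability at least $p_0$. By (13), the selected candidate is marked with probability $3/4$ if they differ, and $1/2$ otherwise. It becomes the final block unless a second opportunity occurs. The probability of two opportunities is at most $(2\rho b)^2\le4c_1^2$.

For small $c_1$, each block is therefore marked with conditional probability at least $1/2+2c_2$, for some $c_2>0$. Take $\tau=1/2+c_2$ and $m=\lfloor e^{c_2^2B}\rfloor$. Azuma's inequality shows that the transmitted message passes with probability $1-o(1)$. Since $\mathrm{kl}(\tau\|1/2)\ge2c_2^2$, the bound (12) is $o(1)$. The payload is $\log m=\Theta(T'\rho)=\Theta(\Psi/L^{14})$. ∎

**Dense mode (Theorem 4(a)).** Let $b$ be a large constant, $B=\lfloor(T-k)/b\rfloor$ and $\pi=e^{-b(R+\epsilon/3)}$. Choose $\tau<1$ with $\tau(R+\epsilon/3)>R$. For large $b$,
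$$\mathrm{kl}(\tau\|\pi)\ge\tau\log(1/\pi)-\log2>bR+1,$$
so (12) is $o(1)$ for $m=\lceil e^{RT}\rceil$.

Suppose $H(Q)\ge R+\epsilon$. The selected word $w$ has law $Q(\cdot|v)\le\Lambda Q_b$, and the other candidates are independent of it. Hence $\mathbb E[N_w/K\mid w]\le q^{-b}+\Lambda Q(w)$. The right side of (13) is at most $\min\{1,N_w/(\pi K)\}$. A block is therefore unmarked with conditional probability at most
$$\Lambda\,Q_b\big\{w:Q(w)>e^{-b(R+2\epsilon/3)}\big\}+(1+\Lambda)e^{-b\epsilon/3}.$$
By Lemma 7(iii), this is below $(1-\tau)/2$ for large $b$. Azuma's inequality completes the proof. ∎

## E Proofs for Post-Processing (Theorems 4(b) and 6)

**Lemma 11.** *Partition $\mathcal X^T$ into classes, and write $[x]$ for the class of $x$. There is a post-processing scheme whose output, given $D$ and the message, is uniform on $[D]$. It satisfies the false-alarm constraint, and it errs only if $|[D]|<m/\alpha$.*

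*Proof.* For each class, divide the circle $\mathbb R/\mathbb Z$ into equal half-open arcs, one per member. Let $\zeta$ be uniform on the circle. The encoder outputs the member of $[D]$ whose arc contains $\zeta+j/m$.

The decoder outputs $j$ if $|[y]|\ge m/\alpha$ and the arc of $y$ contains $\zeta+j/m$. Otherwise it outputs $0$. An arc of length at most $\alpha/m$ contains at most one of the $m$ points, and contains one with probability at most $\alpha$. ∎

### E.1 Proof of Theorem 4(b)

Fix $1/(2s)<\theta<1$ and let $k=\lfloor\theta\log_qT\rfloor$. Put two sequences in the same class if they have the same first $k$ letters and the same counts of all $(k+1)$-letter words. There are $e^{o(T)}$ classes. Apply Lemma 11.

The order-$k$ Markov approximation $Q^{(k)}_T$ is constant on classes, so the encoder preserves it. By (1), $\mathsf{KL}(Q_T\|Q_T^{(k)})\le CTq^{-2sk}=o(1)$. The distortion is at most $2\,\mathsf{TV}(Q_T,Q^{(k)}_T)=o(1)$.

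The classes of size below $m/\alpha$ contain at most $e^{RT+o(T)}$ sequences in total. By Lemma 7(iii), their probability tends to zero uniformly when $H(Q)\ge R+\epsilon$. ∎

### E.2 Proof of Theorem 6

We use the following result, with its two tolerances set equal.

**Austin's Theorem** [18, Theorem C]. *For every $r>0$ there are $c_r,\kappa>0$ such that the following holds for every finite alphabet $\mathcal A$ and all sufficiently large $N$. Let $\mu$ be a law on $\mathcal A^N$ with marginals $\mu_i$, and let $E=\sum_iH(\mu_i)-H(\mu)$. Then $\mathcal A^N$ has a partition into at most $c_re^{c_rE}$ cells in which every cell $U$, except one of mass less than $r$, has positive mass and satisfies*
$$\bar d_N(\nu,\mu(\cdot|U))\le\frac{\mathsf{KL}(\nu\|\mu(\cdot|U))}{\kappa N}+r\qquad\text{for all laws }\nu .$$

**Construction.** Put $r=d/4$. Let $k$ be the largest power of two with $q^k\le\sqrt T$, and let $B=\lfloor T/k\rfloor$. Copy the last $T-Bk$ letters unchanged. They contribute $o(1)$ to the distortion, so we write $T=Bk$ below.

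Let $\hat\mu$ be the empirical law of the $B$ consecutive $k$-letter blocks of $D$. We call it the *type*. There are at most $(B+1)^{q^k}=e^{o(B)}$ types.

Call a partition of $\mathcal X^k$ *good for $\hat\mu$ at scale $l\in\mathbb N$* if it meets two conditions. It has at most $\exp(H(\hat\mu)-Rk-1)$ cells. Moreover, every cell $U$, except one of mass less than $r$, has positive mass and satisfies
$$\bar d_k(\nu,\hat\mu(\cdot|U))\le\frac{l}{\kappa k}\,\mathsf{KL}(\nu\|\hat\mu(\cdot|U))+r\qquad\text{for all }\nu. \tag{14}$$
For each type, fix a good partition of least scale $\hat l$. If there is none, use singletons and put $\hat l=\infty$.

The class of $D$ consists of the sequences with the same type and the same sequence of cell labels. Apply Lemma 11. Nothing in this construction depends on $Q$.

**The scale is bounded in probability.** Let $\Delta=H(Q)-R>0$. For any $\epsilon>0$, at most $e^{T(H(Q)-\epsilon)+o(T)}$ sequences have $H(\hat\mu)\le k(H(Q)-\epsilon)$. The Shannon–McMillan–Breiman theorem thus gives $H(\hat\mu)/k\ge H(Q)-o(1)$ in probability.

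Fix a power of two $l$. Regard $\hat\mu$ as a law on $(\mathcal X^l)^{k/l}$, and let $E_l$ be the corresponding value of $E$. Each marginal has expectation $Q_l$. By concavity of entropy,
$$\mathbb E[E_l]/k\le H(Q_l)/l-H(Q)+o(1).$$
Suppose that $c_rE_l\le k\Delta/2$ and $H(\hat\mu)\ge k(H(Q)-\Delta/4)$. Then, for large $T$, Austin's partition is good at scale $l$. Here we use that the fraction of differing letters is at most the fraction of differing $l$-letter words. Markov's inequality gives
$$\limsup_T\mathbb P(\hat l>l)\le\frac{2c_r}{\Delta}\Big(\frac{H(Q_l)}l-H(Q)\Big). \tag{15}$$
The right side tends to zero as $l\to\infty$.

**Detection error.** At least $e^{BH(\hat\mu)-o(B)}$ sequences have type $\hat\mu$. They split into classes of equal size, one for each compatible label sequence. If $\hat l<\infty$, there are at most $e^{B(H(\hat\mu)-Rk-1)}$ such classes. Hence $|[D]|\ge e^{RT+B-o(B)}\ge m/\alpha$. By (15), the detection error tends to zero.

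**Distortion.** For a class $\mathcal C$ with type $\hat\mu$ and labels $U_1,\dots,U_B$, define
$$\nu_{\mathcal C}=\bigotimes_{i=1}^B\hat\mu(\cdot|U_i),\qquad\omega(\mathcal C)=\prod_{i=1}^B\hat\mu(U_i),\qquad\Gamma_{\mathcal C}=\mathsf{KL}(Q_T(\cdot|\mathcal C)\|\nu_{\mathcal C}).$$
On $\mathcal C$, the law $\nu_{\mathcal C}$ takes the constant value $e^{-BH(\hat\mu)}/\omega(\mathcal C)$. Also, $\sum_{\mathcal C}\omega(\mathcal C)$ is at most the number of types. For $\mathcal C=[D]$, Jensen's inequality gives
$$\mathbb E\,\Gamma_{\mathcal C}=B\,\mathbb EH(\hat\mu)-H(Q_T)+\mathbb E\log\frac{\omega(\mathcal C)}{Q_T(\mathcal C)}\le BH(Q_k)-H(Q_T)+o(B)=o(T). \tag{16}$$

Suppose $\hat l<\infty$. Couple any law $P$ with $\nu_{\mathcal C}$ one block at a time, applying (14) to the conditional law of each block. Fewer than $rB$ blocks carry the exceptional label. The chain rule yields
$$\bar d_T(P,\nu_{\mathcal C})\le\frac{\hat l}{\kappa T}\,\mathsf{KL}(P\|\nu_{\mathcal C})+2r .$$
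Since $\nu_{\mathcal C}$ is constant on $\mathcal C$, the uniform law on $\mathcal C$ has divergence at most $\Gamma_{\mathcal C}$ from it. The triangle inequality gives
$$\bar d_T\big(Q_T(\cdot|\mathcal C),\mathrm{Unif}(\mathcal C)\big)\le\frac{2\hat l\,\Gamma_{\mathcal C}}{\kappa T}+4r .$$
By (15) and (16), the first term tends to zero in probability. Distances are at most one, so averaging over $\mathcal C$ gives $\limsup_T\bar d_T(P_Y,Q_T)\le4r=d$. ∎

## F Proof of Proposition 5

We may assume $n\ge T$. By the hypothesis on $n$, we can choose $k\to\infty$ so that $\delta=cq^{-sk}$ satisfies
$$T\delta^2\to\infty,\qquad n\delta^2q^{-k}\to0 .$$
Use the chains of Appendix C with the single level $k$, so that $Q_\xi(a|u)=(1+\delta\psi_u(a))/q$ for $|u|=k$. They belong to $\mathcal Q_s$ when $c$ is small. Start the corpus from $k$ uniform letters, at a cost of $O(k\delta)=o(1)$. The variables $\xi(u)$ are then independent given $D$.

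Let $\bar\psi_u=\mathbb E[\psi_u|D]$. Comparison with the uniform process gives $\sum_uI(\xi(u);D)\le I(\xi;D)\le qn\delta^2$. By Pinsker's inequality,
$$q^{-k}\sum_u\mathbb E\|\bar\psi_u\|_\infty=o(1). \tag{17}$$
With $u_t=y_{t-k}^{t-1}$ and $k<t\le T$, define
$$Z(y)=\sum_t(\psi_{u_t}-\bar\psi_{u_t})(y_t),\qquad V(y)=\sum_{u,a}\Big(\sum_{t:u_t=u}(q\,\mathbb 1\{y_t=a\}-1)\Big)^2 .$$
Let $\mathcal E=\{y:Z(y)\ge\delta T/2,\ V(y)\le\delta T^{3/2}\}$.

For fixed $D$ and $y$, the posterior mean of $Z(y)$ is zero, and its posterior variance is at most $V(y)$. Hence $\mathbb E\hat P_D(\mathcal E)\le4/(\delta\sqrt T)=o(1)$.

Now let $y$ be a fresh sample from $Q_\xi$. Then $Z$ is a martingale with bounded increments plus the drift
$$\delta\sum_t\big(q-1-\bar\psi_{u_t}(\xi(u_t))\big).$$
Each context has probability at most $2q^{-k}$. By (17) and $\delta T\gg\sqrt T$, we have $Z\ge\delta T/2$ with probability $1-o(1)$.

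Each inner sum in $V$ is a martingale plus a drift of $O(\delta)$ per term. Two distinct times have the same context with probability at most $2q^{-k}$. Thus
$$\mathbb EV\le C(T+\delta^2T^2q^{-k})=O(T)=o(\delta T^{3/2}).$$
It follows that $\mathbb EQ_\xi(\mathcal E)\to1$. Therefore $\mathbb E\,\mathsf{TV}(\hat P_D,(Q_\xi)_T)\to1$, which proves the claim. ∎
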